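# Asymptotic efficiency of inverse estimators when the tangent space is not full

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of linear functionals in indirect density estimation without assuming that the tangent space has codimension one. An estimator is constructed from a uniformly square integrable family of unbiased estimators of zero. It is efficient in the Hájek–Le Cam sense whenever the members of the family with finite variance span the missing directions. For deconvolution on the line, under tail conditions, we show that the missing directions are spanned by square integrable exponential monomials, given by the complex zeros of the Laplace transform of the error. Under these conditions the new estimator is efficient, and the usual linear estimator is efficient for all functionals if and only if there is no such monomial. Even when the error has a strictly positive characteristic function, the spectral cut-off estimator can be inefficient by an arbitrarily large factor.

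*Key words and phrases:* inverse estimation, asymptotic efficiency, convolution theorem, deconvolution, tangent space, spectral synthesis.

## 1. Introduction

In indirect density estimation a sample is drawn from $p=K\theta$, where the operator $K$ is known and the density $\theta$ is not. A linear functional $\int f\theta$ with $f=K^*g$ can be estimated by the sample mean $\bar g_n$ of $g$. This paper asks when one can do better, and how.

Van Rooij, Ruymgaart and van Zwet [13, Theorem 4.1] proved that the spectral cut-off estimator, which is asymptotically equivalent to $\bar g_n$, is efficient for strictly positive Hermitian $K$. Their proof requires a certain class $\mathcal G$ to be dense, which makes the tangent space full, that is, of codimension one. They verified this for convolution with the double exponential density and conjectured that it extends to classes of convolution operators. Söhl and Trabs [16] proved efficiency of kernel deconvolution estimators for ordinary smooth errors when $\theta$ is bounded below by a negative power.

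The abstract information bound is known in great generality from van der Vaart [18] and [1], and from Trabs [17], who also applies it to deconvolution. It involves a projection along the null space of the adjoint score operator. We are concerned with finding this null space and with attaining the bound when it is not trivial. For uniform errors, whose characteristic function has real zeros, maximum likelihood is known to beat moment estimators; see [4], [5]. Mattner [9], [10] studied the related completeness problem for location families. The idea that complex zeros destroy completeness, for instance for normal scale mixtures, is taken from [10].

Our first result, Theorem 4.1, holds for any Markov kernel. It replaces the density of $\mathcal G$ by the condition that the orthogonal complement be spanned by a suitable known family of unbiased estimators of zero. The situation of [13] is that of the trivial family. The difficulty is that $\theta$ determines which members of the family have a finite variance, or even a mean. The estimator does not need this information.

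Our second result, Theorem 5.1, verifies the condition for convolution with an error density $r$. It identifies the complement of the tangent space as the closed span of the constants and of those solutions $x^je^{\zeta x}$ of $K^*h=0$ that lie in $L^2(p)$. The following cases are covered:

- $r(x)\asymp(1+|x|)^ce^{-a|x|}$ with $a>0$, and $\theta$ arbitrary;
- $r(x)\asymp(1+|x|)^{-b}$ with a zero-free characteristic function, and $\theta$ arbitrary;
- $r$ compactly supported and piecewise analytic, and $\theta$ positive with monotone tails;
- $r$ any density with all exponential moments, and $\log\theta$ Lipschitz.

In these cases we obtain an efficient estimator, and we answer the question of [13] by a necessary and sufficient condition. As far as we know, both results are new. For $r(x)\propto e^{-|x|^\gamma}$ it turns out that $\bar g_n$ is efficient for all $\theta$ and all bounded $g$ exactly when $\gamma\le1$ or $\gamma=2$.

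The estimator is defined in Section 2 and analysed in Sections 3 and 4. It combines regression on control variates (see [12]) with sample splitting (see [7]), truncation and a validation step. Section 5 concerns spectral synthesis, a subject that goes back to Schwartz [15], and uses the classical resolvent method of Carleman and Domar [2].

It remains to describe the model. Let $(\mathbb D,\mu)$ and $(\mathbb E,\nu)$ be $\sigma$-finite measure spaces. Let $K(x,z)\ge0$ be measurable, with $\int K(x,z)\,d\nu(x)=1$ for all $z$, and write
$$
K\theta(x):=\int K(x,z)\theta(z)\,d\mu(z),\qquad K^*h(z):=\int h(x)K(x,z)\,d\nu(x).
$$
As in [13], $\Theta$ is the set of probability densities in $L^2(\mu)$, and $X_1,\dots,X_n$ are i.i.d. with density $p=K\theta$ for some $\theta\in\Theta$. The function $g$ is given, and the functional is
$$
\psi(\theta):=\int f\theta\,d\mu,\qquad f=K^*g. \tag{1.1}
$$
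**Throughout we assume that $p>0$ on $\mathbb E$ and $g\in L^2(p)$.** By [18], a representation $f=K^*g$, $\theta$-a.e., with some $g\in L^2(p)$ is necessary for pathwise differentiability. The functionals of [13] have bounded $g$.

## 2. Construction of the estimator and preliminary lemmas

Write $Ph:=\int hp\,d\nu$, so that $\psi(\theta)=Pg$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(p)$. Put
$$
\mathcal Q:=\{K\eta/p:\eta\in\Theta\}\cap L^2(p),\qquad \mathcal N:=\mathcal Q^\perp. \tag{2.1}
$$
The set $\mathcal Q$ is convex and contains $1$. The class $\mathcal G$ in [13, (4.5)] equals $\sqrt p\,\operatorname{lin}\mathcal Q$, so it is dense if and only if $\mathcal N=\{0\}$.

**Assumption A.** We are given linear spaces $V_1\subset V_2\subset\cdots$ of real measurable functions on $\mathbb E$, with $\dim V_m\le m$, in which only the zero function vanishes a.e. We are also given numbers $\delta_m\in(0,1]$. For all $h\in V_m$ and $z\in\mathbb D$ we have $K^*h^2(z)<\infty$ and $K^*h(z)=0$, and for every measurable set $A$,
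$$
K^*\mathbf 1_A(z)\le\delta_m\quad\Longrightarrow\quad K^*(h^2\mathbf 1_A)(z)\le\frac{K^*h^2(z)}{2m^4}. \tag{2.2}
$$

The choice $V_m=\{0\}$ is allowed. Condition (2.2) is a form of uniform square integrability, and it will be automatic in Section 5.

Let $\mathcal V:=\bigcup V_m$, let $\mathcal E$ be the closure of $\mathcal V\cap L^2(p)$, and let $\Pi$ be the orthogonal projection onto $\mathcal E$. For $h\in\mathcal V\cap L^2(p)$ and $q=K\eta/p\in\mathcal Q$, Fubini's theorem gives $\langle h,q\rangle=\int\eta K^*h\,d\mu=0$. Hence
$$
\mathcal E\subset\mathcal N. \tag{2.3}
$$

Take three disjoint blocks of $k:=\lfloor n/3\rfloor$ observations, with empirical measures $\mathbb P_1,\mathbb P_2,\mathbb P_3$. Let $\hat h_m$ minimize $\mathbb P_1(g-h)^2$ over $V_m$; in case of ties take the solution of least Euclidean norm in a fixed basis of that space. With $[h]_L:=\max(-L,\min(h,L))$, define
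$$
L_m:=\frac{\delta_m\sqrt k}{m^3},\qquad u_m:=[\hat h_m]_{L_m},\qquad A_m:=\{|\hat h_m|>L_m\},
$$
$$
\phi_m:=(g-u_m)^2+\frac{k}{m^2}\mathbf 1_{A_m},\qquad C_m:=\mathbb P_2\phi_m+\frac1m. \tag{2.4}
$$
Let $\hat m$ be the smallest minimizer of $C_m$ over $1\le m\le k^{1/3}$, and put $\hat u:=u_{\hat m}$ and $\hat A:=A_{\hat m}$. The estimator $T_n$ is the average of
$$
\mathbb P_3(g-\hat u) \tag{2.5}
$$
over the three cyclic permutations of the blocks. Its definition does not involve $\theta$.

The first lemma bounds the bias due to truncation.

**Lemma 2.1.** *Let $h\in V_m$, $L>0$, $u=[h]_L$ and $A=\{|h|>L\}$. If $P'$ has density $K\theta'$ with $\theta'\in\Theta$, then*
$$
|P'u|\le m^{-2}\{P'u^2\cdot P'(A)\}^{1/2}+\delta_m^{-1}L\,P'(A). \tag{2.6}
$$

*Proof.* Fix $z$, evaluate all functions at $z$, and put $\pi:=K^*\mathbf 1_A$. If $\pi>\delta_m$, then $|K^*u|\le L\le L\pi/\delta_m$.

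If $\pi\le\delta_m$, then (2.2) gives $K^*h^2\le K^*u^2+\frac12K^*h^2$, so $K^*h^2\le2K^*u^2$. Since $K^*h=0$,
$$
|K^*u|\le K^*(|h|\mathbf 1_A)\le\{\pi K^*(h^2\mathbf 1_A)\}^{1/2}\le m^{-2}\{\pi K^*u^2\}^{1/2}.
$$
Add the two bounds, integrate against $\theta'$, and use the Cauchy–Schwarz inequality. ∎

Next we show that least squares discards the directions of infinite variance. Let $h_m$ be the projection of $g$ onto $V_m\cap L^2(p)$.

**Lemma 2.2.** *For fixed $m$ we have $\hat h_m\to h_m$ in $V_m$ and $\mathbb P_1(\hat h_m-h_m)^2\to0$, both in probability.*

*Proof.* Realize the first block as the beginning of an infinite i.i.d. sequence and argue almost surely. Let $S_j\uparrow\mathbb E$ be the set on which $g$ and the basis functions of $V_m$ are bounded in absolute value by $j$.

For each $j$, the coefficients of the quadratic function $h\mapsto\mathbb P_1\{(g-h)^2\mathbf 1_{S_j}\}$ converge to those of $h\mapsto P\{(g-h)^2\mathbf 1_{S_j}\}$. For large $j$ the quadratic part of the limit is positive definite. Moreover,
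$$
\mathbb P_1(g-\hat h_m)^2\le\mathbb P_1(g-h_m)^2\to\|g-h_m\|^2.
$$
Hence the sequence $\hat h_m$ is bounded in $V_m$. If it tends to $h$ along a subsequence, then along that subsequence
$$
P\{(g-h)^2\mathbf 1_{S_j}\}\le\liminf\mathbb P_1(g-\hat h_m)^2\le\|g-h_m\|^2\quad\text{for all }j.
$$
It follows that $h\in L^2(p)$ and then that $h=h_m$. Thus $\hat h_m\to h_m$ and $\mathbb P_1(g-\hat h_m)^2\to\|g-h_m\|^2$. By Pythagoras' theorem,
$$
\mathbb P_1(\hat h_m-h_m)^2=\mathbb P_1(g-h_m)^2-\mathbb P_1(g-\hat h_m)^2\to0.\qquad∎
$$

To pass from $\mathbb P_1$ to $P$ we use an exchangeability argument for leverages, familiar from linear prediction [3].

**Lemma 2.3.** *There are random variables $\xi_m\ge0$ with $\mathbf E\xi_m\le m$ such that, for all $v\in V_m$ and $b>0$,*
$$
P\min(v^2,b^2)\le\xi_m\,(\mathbb P_1v^2+b^2/k). \tag{2.7}
$$

*Proof.* With $0/0:=0$, put
$$
\lambda(x):=\sup_{v\in V_m}\frac{v(x)^2}{v(x)^2+k\,\mathbb P_1v^2},\qquad \xi_m:=kP\lambda.
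$$
Let $X_1,\dots,X_k$ be the first block and $X_0$ an independent observation. Then $\lambda(X_0)$ is a diagonal entry of the orthogonal projection of $\mathbb R^{k+1}$ onto $\{(v(X_0),\dots,v(X_k)):v\in V_m\}$. The trace is at most $m$, so exchangeability gives $\mathbf E\lambda(X_0)\le m/(k+1)$.

For $a=\min(v(x)^2,b^2)$ we have $a/(a+k\mathbb P_1v^2)\le\lambda(x)$. Therefore $a\le\lambda(x)(b^2+k\mathbb P_1v^2)$, and integration gives (2.7). ∎

## 3. Weak convergence

Assumption A remains in force. Put
$$
\rho:=\|g-\Pi g\|^2,\qquad \tilde g:=g-Pg-\Pi g,\qquad \sigma^2:=\|\tilde g\|^2=\operatorname{Var}g(X_1)-\|\Pi g\|^2. \tag{3.1}
$$
The last equality holds because $P\Pi g=0$ by (2.3). Note that $\|g-h_m\|^2\downarrow\rho$.

**Lemma 3.1.** *We have $\hat m\to\infty$ in probability, and*
$$
P\phi_{\hat m}=\|g-\hat u\|^2+k\hat m^{-2}P(\hat A)\le\rho+o_P(1). \tag{3.2}
$$

*Proof.* First fix $m$ and put $v:=\hat h_m-h_m$. Since $|u_m-[h_m]_{L_m}|\le\min(|v|,2L_m)$, Lemmas 2.2 and 2.3 give
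$$
\|u_m-[h_m]_{L_m}\|^2\le4m^{-6}\xi_m+o_P(1).
$$
The ratio $L_m^2/k$ is a positive constant and $h_m\in L^2(p)$. Hence $[h_m]_{L_m}\to h_m$ in $L^2(p)$ and $kP(|h_m|>L_m/2)\to0$. Taking $b=L_m/2$ in (2.7) gives $kP(|v|>L_m/2)\le\xi_m+o_P(1)$. Consequently
$$
P\phi_m\le\big(\|g-h_m\|+2m^{-3}\xi_m^{1/2}\big)^2+m^{-2}\xi_m+o_P(1). \tag{3.3}
$$

Next we compare $\mathbb P_2$ with $P$. Put
$$
\chi_m:=\phi_m-g^2=u_m(u_m-2g)+km^{-2}\mathbf 1_{A_m},\qquad s_m^2:=P\phi_m+Pg^2.
$$
Since $u_m^2\le km^{-2}$,
$$
P\chi_m^2\le2km^{-2}P(u_m-2g)^2+2k^2m^{-4}P(A_m)\le4km^{-2}s_m^2.
$$
Chebyshev's inequality, conditionally on the first block, yields for all $\varepsilon>0$ and $m_0\ge1$
$$
\Pr\big\{|(\mathbb P_2-P)\chi_m|>\varepsilon s_m\text{ for some }m\ge m_0\big\}\le\frac4{\varepsilon^2}\sum_{m\ge m_0}\frac1{m^2}. \tag{3.4}
$$
Also $\mathbb P_2g^2\to Pg^2$. Combining these facts with (3.3) and $\mathbf E\xi_m\le m$, we find
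$$
\lim_{m\to\infty}\limsup_{n\to\infty}\Pr(C_m>\rho+\varepsilon)=0.
$$
Every fixed $m$ eventually takes part in the minimization, so
$$
C_{\hat m}\le\rho+o_P(1). \tag{3.5}
$$

For fixed $m$ and $j$, Lemma 2.2 shows that $u_m\to h_m$ uniformly on $S_j$, in probability. Thus $\mathbb P_2\phi_m\ge P\{(g-h_m)^2\mathbf 1_{S_j}\}-o_P(1)$. Since $j$ is arbitrary, $C_m\ge\rho+1/m-o_P(1)$. By (3.5), $\Pr(\hat m=m)\to0$, which proves the first claim.

Now (3.4) can be applied at $m=\hat m$. Together with (3.5) it gives
$$
P\phi_{\hat m}\le\rho+o_P(1)+o_P(1)\,(P\phi_{\hat m}+Pg^2)^{1/2},
$$
and this implies (3.2). ∎

**Lemma 3.2.** *In probability, $\sqrt k\,P\hat u\to0$, and $\langle\hat u,q\rangle\to0$ for every $q\in\mathcal N^\perp$.*

*Proof.* By (3.2), both $\|\hat u\|$ and $kP(\hat A)/\hat m^2$ are $O_P(1)$. Let $q=K\eta/p\in\mathcal Q$ and $t=k^{-1/2}$, and let $P'$ correspond to $\theta'=(1-t)\theta+t\eta$. Its density is at most $(2+q^2/k)p$. Since $\hat u^2\le k$,
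$$
P'\hat u^2\le2\|\hat u\|^2+\|q\|^2,\qquad kP'(\hat A)\le2kP(\hat A)+\|q\|^2.
$$
Lemma 2.1 now gives
$$
\sqrt k\,|P'\hat u|\le\hat m^{-2}\{P'\hat u^2\cdot kP'(\hat A)\}^{1/2}+\hat m^{-3}kP'(\hat A)=\frac{O_P(1)}{\hat m}=o_P(1).
$$
The choice $\eta=\theta$ proves the first claim. The identity
$$
\sqrt k\,P'\hat u=(1-t)\sqrt k\,P\hat u+\langle\hat u,q\rangle
$$
then proves the second for $q\in\mathcal Q$. It extends to the closed linear span $\mathcal N^\perp$ because $\|\hat u\|=O_P(1)$. ∎

**Theorem 3.1.** *Let Assumption A hold, and suppose that $\mathcal E=\mathcal N$ or that $\dim\mathcal V<\infty$. Then*
$$
\sqrt n\,(T_n-\psi(\theta))=\frac1{\sqrt n}\sum_{i=1}^n\tilde g(X_i)+o_P(1)\xrightarrow{d}\mathrm N(0,\sigma^2). \tag{3.6}
$$

*Proof.* Put $g_0:=g-\Pi g$ and $e:=\hat u-\Pi g$. Since $\|g-\hat u\|^2=\rho-2\langle g_0,e\rangle+\|e\|^2$, inequality (3.2) gives
$$
\|e\|^2\le2\langle g_0,e\rangle+o_P(1). \tag{3.7}
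$$
If $\mathcal E=\mathcal N$, then $g_0\in\mathcal N^\perp$, and $\langle g_0,e\rangle=\langle g_0,\hat u\rangle=o_P(1)$ by Lemma 3.2.

If $\dim\mathcal V<\infty$, then $V_m=\mathcal V$ for large $m$, so $\hat h_{\hat m}\to\Pi g$ in $\mathcal V$, in probability. Moreover $\hat u=\hat h_{\hat m}$ outside $\hat A$, and $P(\hat A)=O_P(k^{-1/3})$ by (3.2). Hence $P(|e|>\varepsilon)=o_P(1)$ for every $\varepsilon>0$. The bound
$$
|\langle g_0,e\rangle|\le\varepsilon\|g_0\|+\|g_0\mathbf 1_{\{|e|>\varepsilon\}}\|\,\|e\|
$$
again gives $\langle g_0,e\rangle=o_P(1)$.

In either case $\|e\|=o_P(1)$ by (3.7). Now
$$
\mathbb P_3(g-\hat u)-Pg=\mathbb P_3\tilde g-(\mathbb P_3-P)e-P\hat u.
$$
The second term on the right is $o_P(k^{-1/2})$, as is seen by conditioning on the first two blocks. The third is $o_P(k^{-1/2})$ by Lemma 3.2. Averaging over the three permutations proves (3.6). ∎

## 4. The tangent space and the convolution theorem

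A curve $\theta_t$ in $\Theta$, defined for small $t\ge0$ and with $\theta_0=\theta$, is *smooth with score $a$* if $p_t:=K\theta_t$ satisfies
$$
d_t:=\frac{\sqrt{p_t}-\sqrt p}{t}\to\tfrac12a\sqrt p\quad\text{in }L^2(\nu).
$$
The tangent space $\mathbb T\subset L^2(p)$ is the closed linear span of all scores. Multiplication by $\sqrt p$ turns it into the tangent space of [13]. For bounded $u$,
$$
\frac{P_tu-Pu}{t}=2\int u\,d_t\sqrt p\,d\nu+\int tu\,d_t^2\,d\nu. \tag{4.1}
$$

**Lemma 4.1.** *Under Assumption A,*
$$
(\mathcal N\oplus[1])^\perp\subset\mathbb T\subset(\mathcal E\oplus[1])^\perp,
$$
*where $[1]$ denotes the constant functions.*

*Proof.* Let $q=K\eta/p\in\mathcal Q$ and $c\ge0$. For the segment $\theta_t=(1-ct)\theta+ct\eta$ we have
$$
d_t=\frac{c(q-1)\sqrt p}{1+\sqrt{1+ct(q-1)}}.
$$
By dominated convergence the segment has score $c(q-1)$. These scores form a convex cone $\mathcal C$. A function $h$ is orthogonal to $\mathcal C$ if and only if $h-Ph\in\mathcal N$. So the closed span of $\mathcal C$ is $(\mathcal N\oplus[1])^\perp$, which proves the first inclusion.

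Now take any smooth curve. Setting $u=1$ in (4.1) gives $Pa=0$. Let $h\in V_m\cap L^2(p)$, $u_t:=[h]_{1/t}$ and $A_t:=\{|h|>1/t\}$. From $p_t\le2p+2t^2d_t^2$ we obtain
$$
P_t(A_t)\le2P(A_t)+2t^2\int_{A_t}d_t^2\,d\nu=o(t^2),\qquad P_tu_t^2=O(1).
$$
Lemma 2.1 gives $P_tu_t=o(t)$, and likewise $Pu_t=o(t)$. Insert $u_t$ in (4.1). The left side tends to $0$, and the first integral term tends to $\langle h,a\rangle$. The last term tends to $0$ because $|tu_t|\le1$, $tu_t\to0$ pointwise, and $d_t^2$ converges in $L^1(\nu)$. Hence $\langle h,a\rangle=0$. ∎

Call a smooth curve *admissible* if $t^{-1}(\psi(\theta_t)-\psi(\theta))\to\langle g,a\rangle$. The segments above are admissible by Fubini's theorem. If $g$ is bounded, (4.1) shows that every smooth curve is admissible. An estimator $\hat\psi_n$ is *regular* if $\sqrt n(\hat\psi_n-\psi(\theta_{1/\sqrt n}))$ has the same limit law under $\theta_{1/\sqrt n}$ for all admissible curves.

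**Theorem 4.1.** *Let Assumption A hold, with $p>0$ and $g\in L^2(p)$.*

*(a) Suppose that $\mathcal E=\mathcal N$. Then $\mathbb T=(\mathcal E\oplus[1])^\perp$, and the limit law of every regular estimator of $\psi$ has the form*
$$
\mathcal D*\mathrm N\big(0,\ \operatorname{Var}g(X_1)-\|\Pi g\|^2\big) \tag{4.2}
$$
*for some law $\mathcal D$. The estimator $T_n$ is regular, and its limit law is the normal factor in (4.2). Thus $T_n$ is asymptotically efficient.*

*(b) If $\dim\mathcal V<\infty$, then $T_n$ is regular with this normal limit law, whether or not $\mathcal E=\mathcal N$.*

*Proof.* By Lemma 4.1, $\langle\tilde g,a\rangle=\langle g,a\rangle$ for every score $a$. By (3.6) and Le Cam's third lemma, $\sqrt n(T_n-\psi(\theta))$ converges under $\theta_{1/\sqrt n}$ to $\mathrm N(\langle g,a\rangle,\sigma^2)$. This proves regularity in both cases.

Suppose that $\mathcal E=\mathcal N$. Lemma 4.1 identifies $\mathbb T$, and its proof shows that $\tilde g$ lies in the closed span of $\mathcal C$. So $\tilde g$ is the efficient influence function relative to $\mathcal C$. The convolution theorem [19, Theorem 25.20] states that, for a convex cone of scores, every regular limit law has the factor $\mathrm N(0,\|\tilde g\|^2)$. This is (4.2). ∎

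Two remarks relate this to [13].

1. In the notation of [13], $g=U^{-1}\varphi$. The cut-off estimator is the sample mean of a function that converges uniformly to $g$. Under the bias condition [13, (3.13)] it therefore differs from $\bar g_n$ by $o_P(n^{-1/2})$.

2. If $\mathcal G$ is dense, then $\mathcal N=\{0\}$, and part (a) with $V_m=\{0\}$ gives Theorem 4.1 of [13]. In general, under the hypothesis of (a), $\bar g_n$ is efficient if and only if $\Pi g=0$.

## 5. Deconvolution

### A. The unbiased estimators of zero

Let $\mu$ and $\nu$ be Lebesgue measure on $\mathbb R$, and let $K(x,z)=r(x-z)$ for a density $r$. Write
$$
\tau_yh:=h(\cdot+y),\qquad K^*h=\int r(y)\,\tau_yh\,dy,\qquad M(\zeta):=\int e^{\zeta y}r(y)\,dy.
$$
Call $x^je^{\zeta x}$, with $\zeta\in\mathbb C$, a *null monomial* if it lies in $L^2(r)$ and
$$
\int y^ie^{\zeta y}r(y)\,dy=0\qquad\text{for the integers } 0\le i\le j.
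$$
If $\operatorname{Re}\zeta\ne0$, then $M(2\operatorname{Re}\zeta)<\infty$, so $\zeta$ is an isolated zero inside the strip where $M$ is analytic. Hence there are at most countably many null monomials, provided that the characteristic function of $r$ has at most countably many zeros. This will hold under Assumption B.

Let $\mathcal V$ be the span of the real and imaginary parts of all null monomials. Exhaust it by increasing translation invariant spaces $V_m$ with $\dim V_m\le m$, allowing repetitions.

Assumption A is then satisfied. By translation invariance it suffices to check it at $z=0$. There (2.2) holds for small $\delta_m$, because the unit sphere of $V_m$ in $L^2(r)$ is compact. The resulting estimator $T_n$ depends only on $r$ and $g$.

### B. Asymptotic efficiency

**Assumption B.** One of the following three conditions holds.

(i) There are $\alpha\le0\le\beta$ and $C$ such that $M$ is finite on a neighbourhood of $[\alpha,\beta]$ and
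$$
p(x-y)\le C\,p(x)\max(e^{2\alpha y},e^{2\beta y})\qquad\text{for all }x,y. \tag{5.1}
$$

(ii) The density $r$ has compact support and is piecewise analytic, with finitely many pieces, each analytic on a closed interval. The density $p$ is monotone near $-\infty$ and near $+\infty$.

(iii) The characteristic function of $r$ has no zeros. There are measurable functions $0<w\le p$ and $\omega\ge1$, with $\omega$ locally bounded, such that
$$
w(x-y)\le\omega(y)^2w(x)\quad\text{for all }x,y,\qquad\int\frac{\log\omega(y)}{1+y^2}\,dy<\infty,
$$
and either $\int\omega r<\infty$ or $r*w\le Cw$.

Note that $p=r*\theta$ satisfies (5.1) as soon as either $r$ or $\theta$ does.

Let $H$ be the space of complex $h\in L^2(p)$ with $K^*h=0$ a.e. Let $H_0$ be the closed span of the null monomials that lie in $L^2(p)$.

**Lemma 5.1.** *Suppose that for every bounded interval $I$,*
$$
\int_IK^*|h|\,dz\le C_I\|h\|\qquad\text{for all }h\in L^2(p). \tag{5.2}
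$$

*(a) The space $H$ is closed and contains $\mathcal N$ and $H_0$.*

*(b) Let $D$ be a closed operator in $H$ that acts as differentiation, and suppose that $R(\zeta)=(\zeta-D)^{-1}$ is meromorphic in $\mathbb C$. If $h\in H$ is orthogonal to $H_0$, then $F(\zeta):=\langle R(\zeta)h,h\rangle$ is entire.*

*Proof.* (a) By (5.2), $H$ is closed, and hence it contains $H_0$. If $\eta$ is uniform on $I$, then (5.2) says that $K\eta/p\in L^2(p)$. So every $h\in\mathcal N$ satisfies $\int_IK^*h=0$ for all $I$.

(b) At a pole $\zeta_0$ of order $j$, the coefficients of the principal part of $R$ have range in $\ker(D-\zeta_0)^j$. It suffices to show that this kernel lies in $H_0$.

A nonzero element of the kernel has the form $Q(x)e^{\zeta_0x}$, where $Q$ is a polynomial of some degree $d$. Applying powers of $D-\zeta_0$ shows that $H$ contains $U:=\operatorname{lin}\{x^ie^{\zeta_0x}:0\le i\le d\}$. Since $U\subset L^2(p)$ is finite dimensional, there is a point $z$ at which $K^*|u|^2<\infty$ and $K^*u=0$ for all $u\in U$. By translation invariance of $U$ the same holds at $z=0$. Thus the monomials spanning $U$ are null monomials. ∎

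**Theorem 5.1.** *Let $p=r*\theta>0$ and let Assumption B hold. Then $\mathcal N=\mathcal E$, and this space is the closed span of the real and imaginary parts of the null monomials in $L^2(p)$. Consequently Theorem 4.1(a) applies, and $T_n$ is asymptotically efficient for every $g\in L^2(p)$.*

*Proof.* The real elements of $H_0$ lie in $\mathcal E\subset\mathcal N$. It therefore suffices to show that $\mathcal N\subset H_0$. In cases (i) and (ii) we verify (5.2), take $h\in H$ orthogonal to $H_0$, and prove that $h=0$.

*Case (i).* By (5.1), $p$ is locally bounded above and away from zero. The translations form a strongly continuous group on $L^2(p)$, with
$$
\|\tau_y\|\le C^{1/2}\max(e^{\alpha y},e^{\beta y}).
$$
Hence $K^*$ is bounded on $L^2(p)$, condition (5.2) holds, and $H$ is translation invariant.

Let $D$ be the generator of the group on $H$. For $\operatorname{Re}\zeta\notin[\alpha,\beta]$ its resolvent exists and satisfies
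$$
\|R(\zeta)\|\le C^{1/2}/\operatorname{dist}(\operatorname{Re}\zeta,[\alpha,\beta]). \tag{5.3}
$$
Choose $\alpha'<\alpha$ and $\beta'>\beta$ so that $M$ is finite near $[\alpha',\beta']$. In the strip $S:=\{\alpha'<\operatorname{Re}\zeta<\beta'\}$ define
$$
B(\zeta):=\int r(y)\int_0^ye^{\zeta(y-s)}\tau_s\,ds\,dy.
$$
The inner integral has norm at most $C^{1/2}|y|\max(e^{\alpha'y},e^{\beta'y})$. So $B$, like $M$, is bounded and analytic in $S$. The identity
$$
(\zeta-D)\int_0^ye^{\zeta(y-s)}\tau_s\,ds=e^{\zeta y}-\tau_y \tag{5.4}
$$
gives $(\zeta-D)B(\zeta)=M(\zeta)-K^*=M(\zeta)$ on $H$. Also $B(\zeta)$ commutes with $D$. Therefore $R=B/M$ in $S$, the resolvent is meromorphic in $\mathbb C$, and $F$ is entire by Lemma 5.1.

In $S$ the analytic function $F$ is a quotient of bounded analytic functions. Hence $\log^+|F|$ has a positive harmonic majorant there. Choose $\alpha'<\alpha_1<\alpha$ and $\beta<\beta_1<\beta'$. Mapping $S$ onto a half-plane and applying Harnack's inequality gives
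$$
\log^+|F(\zeta)|\le C'\exp\frac{\pi|\operatorname{Im}\zeta|}{\beta'-\alpha'},\qquad\alpha_1\le\operatorname{Re}\zeta\le\beta_1.
$$
By (5.3), $F$ is bounded outside this narrower strip and on its boundary. Since $\beta_1-\alpha_1<\beta'-\alpha'$, the Phragmén–Lindelöf theorem shows that $F$ is also bounded inside it. By Liouville's theorem and (5.3), $F=0$. But $\zeta F(\zeta)\to\|h\|^2$ as $\zeta\to+\infty$ along the real axis, so $h=0$.

*Case (ii).* Here translations need not be bounded on $L^2(p)$. After shifting the observations we may assume that the convex hull of the support of $r$ is $[0,l]$. Since $r$ is bounded, $p$ is continuous, and (5.2) holds. Positivity and the monotone tails of $p$ give
$$
p(x)\le Cp(x+s)\quad(x<0),\qquad p(x)\le Cp(x-s)\quad(x>0), \tag{5.5}
$$
uniformly for $s$ in bounded subsets of $[0,\infty)$.

Let $j-1\ge0$ be the lowest order of a derivative of $r$ that has a jump. Then $\kappa:=r^{(j)}$ is a finite signed measure on $[0,l]$ with at least one atom. Its Laplace transform is $M_\kappa(\zeta)=(-\zeta)^jM(\zeta)$. Every $u\in H$ satisfies $\int\tau_yu\,d\kappa(y)=0$ a.e. For such $u$ we may therefore define
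$$
\begin{aligned}
B(\zeta)u(x)&:=\int_0^le^{\zeta v}\int_{y\ge v}u(x+y-v)\,d\kappa(y)\,dv\\
&\phantom{:}=-\int_0^le^{\zeta v}\int_{y<v}u(x+y-v)\,d\kappa(y)\,dv.
\end{aligned} \tag{5.6}
$$
Use the first expression for $x<0$ and the second for $x>0$. By (5.5), $B$ is then an entire function whose values are bounded operators from $H$ to $L^2(p)$.

Each $B(\zeta)$ is convolution with a compactly supported function. So it commutes with differentiation and with $K^*$, and it maps $H$ into $H$. Let $D$ be differentiation on the domain $\{u\in H:u'\in H\}$, which is a closed operator. Integrating (5.4), read in the sense of distributions, against $\kappa$ gives $(\zeta-D)B(\zeta)=M_\kappa(\zeta)$. Thus $R=B/M_\kappa$, and $F$ is entire by Lemma 5.1.

Define
$$
\Gamma(s):=\begin{cases}\displaystyle\int_{-\infty}^0h(x+s)\overline{h(x)}\,p(x)\,dx,&s\ge0,\\[2mm]
\displaystyle-\int_0^\infty h(x+s)\overline{h(x)}\,p(x)\,dx,&s<0,\end{cases}
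\qquad W(v):=\int\Gamma(y-v)\,d\kappa(y).
$$
By (5.5) and approximation with compactly supported continuous functions, $\Gamma$ is continuous apart from a jump of size $\|h\|^2$ at $0$. The function $W$ is bounded, and it vanishes outside $[0,l]$ because $h\in H$. By (5.6),
$$
F(\zeta)M_\kappa(\zeta)=\int_0^le^{\zeta v}W(v)\,dv. \tag{5.7}
$$

Suppose that $F\ne0$. By (5.7), $F$ is a quotient of bounded analytic functions in each of the half-planes $\operatorname{Re}\zeta>0$ and $\operatorname{Re}\zeta<0$. Krein's theorem [14, Theorems 6.17 and 6.18] states that such an entire function has finite exponential type, equal to $\limsup|\zeta|^{-1}\log|F(\zeta)|$ as $|\zeta|\to\infty$ along the real axis.

Since $r$ vanishes at most to finite order at $0$ and $l$, there is an $N$ such that $M(\zeta)\ge|\zeta|^{-N}\max(1,e^{l\zeta})$ for real $\zeta$ of large modulus. So $F$ grows at most polynomially on the real axis and has type zero. Hence $F$ is a polynomial.

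Along the imaginary axis the right side of (5.7) tends to zero. The factor $M_\kappa$ does not, because $\kappa$ has an atom. This is impossible for a nonzero polynomial $F$.

Thus $F=0$, and $W=0$ a.e. At an atom $v$ of $\kappa$ we obtain
$$
0=W(v-)-W(v+)=\kappa\{v\}\,\|h\|^2,
$$
so $h=0$.

*Case (iii).* The translations form a strongly continuous group on $L^2(w)$, with $\|\tau_y\|\le\omega(y)$. Put $K_A^*:=\int_{-A}^Ar(y)\tau_y\,dy$. Under the first alternative in (iii), the norm of $K^*-K_A^*$ on $L^2(w)$ is at most $\int_{|y|>A}\omega r$. Under the second it is at most $(C\int_{|y|>A}r)^{1/2}$, by the Cauchy–Schwarz inequality. So $K^*$ is bounded on $L^2(w)$ and $K_A^*\to K^*$ in norm.

Since $w\le p$ and $w$ is locally bounded away from zero, (5.2) holds. Hence $\mathcal N$ lies in the kernel $H_w$ of $K^*$ in the complex space $L^2(w)$. This kernel is closed and translation invariant.

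We use the following known fact [6], [11]. If a strongly continuous group on a nonzero Banach space satisfies $\int(1+y^2)^{-1}\log^+\|\tau_y\|\,dy<\infty$, then the spectrum of its generator is a nonempty subset of $i\mathbb R$.

Suppose that $H_w\ne\{0\}$, and let $it$ belong to the spectrum of the generator $D$ on $H_w$. As a boundary point of the spectrum it is an approximate eigenvalue. So there are unit vectors $u_j$ with $(it-D)u_j\to0$. By (5.4), $\tau_yu_j-e^{ity}u_j\to0$ locally uniformly in $y$. Since $K^*u_j=0$,
$$
\Big|\int_{-A}^Ae^{ity}r(y)\,dy\Big|\le\|K^*-K_A^*\|.
$$
Letting $A\to\infty$ gives $M(it)=0$, contrary to (iii). Hence $\mathcal N=\{0\}$. ∎

The efficiency of $\bar g_n$ is now governed by the condition
$$
M(\zeta)=0\quad\text{for some }\zeta\in\mathbb C\text{ with }\int e^{2x\operatorname{Re}\zeta}p(x)\,dx<\infty. \tag{5.8}
$$

**Corollary 5.1.** *Let $p=r*\theta>0$.*

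*(a) If Assumption B holds and (5.8) fails, then $\mathcal G$ is dense and $\bar g_n$ is efficient for every $g\in L^2(p)$.*

*(b) Let $r$ be any density and suppose that (5.8) holds. Then $\mathcal G$ is not dense. For every $\varepsilon>0$ there are a real Schwartz function $g$ with compactly supported Fourier transform, and an estimator of $\psi$, with the following properties. At every $\theta'$ with $r*\theta'>0$ the estimator is regular and asymptotically normal, with variance at most that of $\bar g_n$. At $\theta$ its asymptotic variance is less than $\varepsilon\operatorname{Var}g(X_1)$.*

*Proof.* In (a) no null monomial lies in $L^2(p)$, so $\mathcal N=\{0\}$ by Theorem 5.1.

In (b) the integral in (5.8) equals $M(2\operatorname{Re}\zeta)\int e^{2z\operatorname{Re}\zeta}\theta(z)\,dz$. So $e^{\zeta x}$ is a null monomial in $L^2(p)$, and $\mathcal N\ne\{0\}$. Apply Theorem 4.1(b) with $\mathcal V$ spanned by its real and imaginary parts.

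The functions $g$ described in (b) are uniformly dense in $C_0(\mathbb R)$, and hence dense in $L^2(p)$. Choose one within distance $\delta<1$ of a unit vector of $\mathcal V$. Then $\sigma^2\le\delta^2$ and $\operatorname{Var}g(X_1)\ge(1-\delta)^2$. Take $\delta$ small. ∎

If the characteristic function of $r$ is strictly positive, the functionals in (b) belong to the class $\mathcal L$ of [13]. For them the cut-off estimator equals $\bar g_n$ for all large $n$, and its bias is zero.

### C. Examples

**1. Exponential tails.** If $r(x)\asymp(1+|x|)^ce^{-a|x|}$, then (i) holds for every $\theta$, with $\beta=-\alpha=3a/4$. For double exponential and logistic errors $M$ has no zeros, so $\bar g_n$ is always efficient. In contrast, consider
$$
r(x)=\tfrac13e^{-|x|}+\tfrac1{12}e^{-|x-3|}+\tfrac1{12}e^{-|x+3|},\qquad M(\zeta)=\frac{2+\cosh3\zeta}{3(1-\zeta^2)}.
$$
The characteristic function is strictly positive. But $M$ has infinitely many zeros on the lines $|\operatorname{Re}\zeta|=\frac13\log(2+\sqrt3)<\frac12$. For normal or compactly supported $\theta$ the tangent space has infinite codimension. The estimator $T_n$ is efficient at every $\theta$ for which $g\in L^2(p)$.

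**2. Light tails.** If $M$ is entire and $\log\theta$ is Lipschitz, then (i) holds. Let $r$ be the equal mixture of $\mathrm N(0,1)$ and $\mathrm N(0,3)$, and let $\theta(z)=\frac b2e^{-b|z|}$. The zeros of $M(\zeta)=\frac12e^{\zeta^2/2}(1+e^{\zeta^2})$ are simple and equal $(\pm1\pm i)\sqrt{\pi(2j+1)/2}$, $j\ge0$. Hence
$$
\dim\mathcal N=4\,\#\{j\ge0:2\pi(2j+1)<b^2\}.
$$
So $\bar g_n$ is efficient for all $g$ if and only if $b^2\le2\pi$.

**3. Bounded errors.** Condition (ii) covers uniform, triangular, Epanechnikov and truncated normal errors whenever $\theta$ is positive with monotone tails, for instance normal.

**4. Heavy tails.** Suppose that the characteristic function of $r$ has no zeros. If $r(x)\asymp(1+|x|)^{-b}$ with $b>1$, then $r*r\le Cr$, and (iii) holds for every $\theta$ with $w=p$. It also holds, with $w$ a multiple of $(1+|x|)^{-b}$, if $\theta(z)\ge c(1+|z|)^{-b}$ and $\int|y|^{b/2}r(y)\,dy<\infty$. Thus a lower bound on $\theta$ as in [16] makes the tangent space full, without any condition on the decay of the characteristic function.

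**Corollary 5.2.** *Let $r(x)\propto e^{-|x|^\gamma}$ with $\gamma>0$. Then $\bar g_n$ is efficient for every $\theta\in\Theta$ and every bounded $g$ if and only if $\gamma\le1$ or $\gamma=2$.*

*Proof.* For $\gamma\le2$ the characteristic function is a multiple of a symmetric stable density, so it is strictly positive. For $\gamma<1$, condition (iii) holds with $w=p$ and $\omega(y)=e^{|y|^\gamma/2}$. The case $\gamma=1$ is in Example 1.

Let $\gamma=2$ and $h\in\mathcal N$. Taking for $\eta$ in (2.1) the normalized restrictions of $\theta$ shows that $K^*h=0$, $\theta$-a.e. The Laplace transform of $hr$ thus converges absolutely and vanishes on a set of positive measure. Hence $h=0$.

For $\gamma>1$, $\gamma\ne2$, the function $M$ is entire and of finite order. If it had no zeros, it would be the exponential of a polynomial by Hadamard's theorem. By Marcinkiewicz's theorem [8], a nondegenerate law with such a transform is normal. So $M$ has a zero, (5.8) holds for normal $\theta$, and Corollary 5.1(b) applies. ∎

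For $1<\gamma<2$ the operator $K$ is strictly positive Hermitian and satisfies Assumptions A and B of [13]. The density of $\mathcal G$ is used in the proof of Theorem 4.1 of that paper but is not repeated in its statement. These examples show that it cannot be omitted.

Assumption B does not cover all pairs $(r,\theta)$. One pair left out is normal $\theta$ with the errors just considered. There we have proved that the cut-off estimator can be improved by an arbitrarily large factor, but we have not determined the exact information bound.
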